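\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}_N}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Maximum Number of Pareto-Optimal Dyads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pareto depth analysis compares every two of $N$ training samples under $K$ dissimilarity criteria and sorts the resulting vectors, called dyads, into Pareto fronts. The size of the first front has been studied on average, under probabilistic models. We ask how large it can be for an \emph{arbitrary} training set, when each criterion is a distance of bounded doubling dimension. We show that the maximum is $\Theta(N\ln N)$ for two criteria, $\Theta(N\ln^2 N)$ for three, and $\frac38N^2+\Theta(N\ln N)$ for four. For every $K\ge4$ it is $(1-1/r_K)N^2/2+\Theta(N\ln N)$, where the integer $r_K$ is defined by a finite problem on linear orders and does not depend on the dimension of the data. The same estimates hold for any fixed number of fronts together, and for the dyads found by linear scalarization.
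\end{abstract}

\section{Introduction}

Many anomaly detectors are built on the dissimilarities between pairs of training samples. When the samples are complex objects, several dissimilarities may be relevant at once. Two pedestrians, for instance, can follow similar paths at very different speeds. Hsiao, Xu, Calder and Hero \cite{pda} introduced \emph{Pareto depth analysis} (PDA) for this situation. PDA assigns to each pair of samples the vector of its $K$ dissimilarities, called a \emph{dyad}, and peels the $\binom N2$ dyads into Pareto fronts. The first front is the multi-criteria counterpart of the set of closest pairs.

For a single distance in fixed dimension, a packing argument shows that there are only $O(N)$ closest pairs, whatever the data. We know of no corresponding guarantee for several criteria. The analysis in \cite{pda} treats the dyads as independent random vectors and computes expectations. Actual dyads are tied together by a triangle inequality in each criterion, and it is natural to ask what these inequalities alone imply. \emph{How many dyads of a training set can be Pareto-optimal?}

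In this paper we answer this question for every number of criteria. With two or three criteria, the first front is always nearly linear in $N$. With four, it can contain three quarters of all dyads, and asymptotically no more. We also find the exact order of the second term. It is $N\ln N$ for every $K\ge2$, with the single exception of $K=3$, where it is $N\ln^2N$. The upper bounds hold for all criteria of bounded doubling dimension. The lower bounds use only coordinate differences in $\R^K$.

Section \ref{related} reviews earlier work. Section \ref{fronts} sets up the problem and states the two theorems. Section \ref{large} describes the extremal training sets and explains why they cannot be improved. The proofs are in the appendices.

\section{Related work}
\label{related}

The size of the Pareto front of independent random points has been studied since the work of Barndorff-Nielsen and Sobel \cite{bns}. The PDA papers \cite{pda,pdaj} estimate its expectation, and the expected number of its points that linear scalarization misses. Deeper fronts of independent points have a continuum limit \cite{ceh}, and algorithms for listing Pareto-optimal pairs appear in the database literature \cite{cheema}. Our question differs in that it concerns the worst case. For $K\ge2$ we are not aware of an earlier worst-case bound that uses the metric structure of dyads.

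The closest earlier work is on the order dimension of graphs. A graph has \emph{dimension} at most $K$ if there are $K$ linear orders of its vertices such that, for every edge and every vertex outside it, some order puts that vertex above both ends of the edge. Graphs of dimension three are planar \cite{schnyder}, so they have $O(N)$ edges. Agnarsson, Felsner and Trotter \cite{aft} used Ramsey theory and the Erd\H{o}s--Stone theorem to show that the maximum in dimension four is $(\frac38+o(1))N^2$. Agnarsson \cite{agn} gave the lower bound $\frac38N^2+2N-13$. Exponentiating the ranks, a device familiar from monomial ideals \cite{bps}, turns the edges of any such graph into Pareto-optimal dyads. Our leading term is the one from this theory, and we follow \cite{aft} in excluding a complete multipartite subgraph. Pareto fronts form a larger class, however, since distances need not be governed by linear orders. For three criteria the two maxima already differ by a factor $\ln^2N$.

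Another related problem is to count the pairs of points that span an empty axis-parallel box. There can be about $N^2/4$ of these even in the plane \cite{afk}, so this condition is too weak to give our bounds.

Finally, we use tools from computational and combinatorial geometry. These are ultrametric covers \cite{fl}, semi-separated pair decompositions \cite{var,abfg}, and the stability theorem of Erd\H{o}s and Simonovits \cite{sim}. Decomposing one coordinate at a time, at the cost of one logarithm each, is a standard method; see for example \cite{basit}. Here it is sharp for $K\le3$. For $K\ge4$ we replace it with a rigidity argument that loses only one logarithm in total.

\section{Pareto fronts of dyads}
\label{fronts}

Let $\X$ be a set of $N$ samples, and let $d_1,\dots,d_K$ be pseudometrics on $\X$. The \emph{dyad} of two distinct samples is
\[D(p,q)=(d_1(p,q),\dots,d_K(p,q)).\]
One dyad \emph{strictly dominates} another if it is no larger in any criterion and smaller in at least one. The first front $\F_1$ consists of the pairs whose dyads are not strictly dominated. Removing these pairs and repeating gives $\F_2,\F_3,\dots$. We write $\L$ for the set of pairs that minimize $\sum_l\alpha_ld_l$ for some positive weights $\alpha_l$. Then $\L\subset\F_1$.

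We call the criteria \emph{$\Lambda$-doubling} if, for each $l$, every subset of $\X$ is a union of at most $\Lambda$ sets of at most half its $d_l$-diameter. A norm distance between feature vectors in $\R^m$ has this property, with $\Lambda$ depending only on $m$. Applying a strictly increasing function to a criterion does not change the fronts. Our upper bound therefore covers the squared Euclidean criteria used in both anomaly detection experiments of \cite{pda}.

Some restriction on dimension is necessary. Any assignment of values in $[1,2]$ to the pairs defines a metric $d_1$, and with $d_2=3-d_1$ on distinct pairs, every dyad is Pareto-optimal. We also assume that there are no duplicate samples, that is, no dyad is the zero vector.

\subsection{Extremal properties of Pareto fronts}
\label{theory}

We first define the constant in the leading term. Take $K$ linear orders on a finite set of indices, and write $[K]=\{1,\dots,K\}$. For $i\neq j$ let
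\[S_{ij}=\{l\in[K]: i\text{ is above }j\text{ in order }l\}.\]
A set $I\subset[K]$ \emph{splits} $S$ if $S$ meets both $I$ and its complement $I^c$. A \emph{bisector} of $i$ is a set that splits $S_{ij}$ for every $j\ne i$. The index $i$ is \emph{good} if it has a bisector and the sets $S_{ij}$, $j\ne i$, pairwise intersect. If every index is good, the orders form an \emph{order system}. Let $r_K$ be the largest number of indices in an order system.

Since $S_{ji}=S_{ij}^c$, different indices of an order system have different families $\{S_{ij}:j\neq i\}$. Hence $r_K\le2^{2^K}$. Adding an arbitrary order preserves goodness, so $r_K$ is nondecreasing. Moreover,
\[r_1=r_2=r_3=1,\qquad r_4=4.\]
Indeed, $S_{ij}$ and its complement must each have at least two elements, which is impossible for $K\le3$. For $K=4$ the sets $S_{ij}$, $j\neq i$, are pairwise intersecting two-element sets. A triangle has no bisector, so they have a common element, and $i$ is at the top of some order. Thus $r_4\le4$, and the orders $1234$, $2143$, $3412$, $4321$ attain this value. This agrees with the constant $\frac38$ of \cite{aft}.

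Put
\[g_K(N)=\begin{cases}N,&K=1,\\ N\ln^2N,&K=3,\\ N\ln N,&K=2\text{ or }K\ge4.\end{cases}\]

\begin{theorem}\label{upper}
For all $K$, $k$ and $\Lambda$ there is a constant $C$ with the following property. For any $N\ge2$ samples without duplicates and any $K$ criteria that are $\Lambda$-doubling,
\[|\F_1|+\dots+|\F_k|\le\Big(1-\frac1{r_K}\Big)\frac{N^2}2+C\,g_K(N).\]
\end{theorem}

Appendix \ref{proof1} contains the proof. No distribution or general position is assumed. The dimension of the features and the number of fronts affect only $C$. In particular, three criteria of any fixed dimension cannot produce a front of quadratic size.

The next result shows that both terms are sharp for the simplest criteria.

\begin{theorem}\label{lower}
For every $K$ there is $c>0$ such that, for all large $N$, some $N$ distinct points of $\R^K$ with the criteria $d_l(p,q)=|p_l-q_l|$ satisfy
\[|\F_1|\ge|\L|\ge\Big(1-\frac1{r_K}\Big)\frac{N^2}2+c\,g_K(N).\]
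For $K\ge2$ there are also $N$ points whose first front contains this many distinct vectors.
\end{theorem}

This is proved in Appendix \ref{proof2}. For independent points, linear scalarization misses a positive fraction of the front on average \cite{pda,pdaj}. By contrast, the maxima of $|\L|$ and $|\F_1|$ have the same quadratic term and remainders of the same order.

\section{Training sets with large fronts}
\label{large}

\subsection{At most three criteria}
\label{small}

For $K=1,2,3$, take the number field $\mathbb Q$, $\mathbb Q(\sqrt2)$ or $\mathbb Q(\cos\frac{2\pi}7)$, respectively. Its $K$ real embeddings map its ring of integers onto a lattice $\Gamma\subset\R^K$. The product of the coordinates of a nonzero lattice vector is a nonzero integer, and it is $\pm1$ for a unit. This gives the classical fact that units are minimal vectors in the Pareto sense. We take the lattice points in a large cube as samples. A typical sample then differs by a unit from about $\ln^{K-1}N$ others.

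\subsection{Four or more criteria}
\label{big}

Take an order system on the indices $1,\dots,r$, where $r=r_K$, with bisectors $I_1,\dots,I_r$. Label the indices so that $1$ is lowest in order $K$. Divide the samples into lists $A_1,\dots,A_r$ whose lengths differ by at most one. In order $l$, replace index $i$ by the list $A_i$, running upward if $l\in I_i$ and downward otherwise. Let $\pi_l(p)\in\{1,\dots,N\}$ be the resulting rank of $p$, counted from the bottom. Give $p$ the coordinates
\[x_l(p)=M^{\pi_l(p)},\qquad M=5K.\]
This makes every pair of samples from different lists Pareto-optimal.

These pairs make no use of the last coordinate on $A_1$, so we can use it to gain more. Write $A_1=(a_0,\dots,a_{n-1})$, let $j=\sum_s\beta_s(j)2^s$ be the binary expansion of $j$, and redefine
\[x_K(a_j)=\sum_{s\ge0}\beta_s(j)M^{-s-1}.\]
Now all pairs $\{a_j,a_{j+2^s}\}$ are Pareto-optimal as well. They supply the term $N\ln N$.

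The proof of Theorem \ref{upper} recovers much of this structure from an arbitrary large front. A large complete multipartite subgraph of the front yields an order system, so it has at most $r$ parts. An order system of maximum size is rigid. This forces the samples that could form the last part to lie on boundedly many sequences, each spaced geometrically in all criteria but one. Such sequences carry only $O(N\ln N)$ further pairs.

\section{Conclusion}

We determined the maximum number of Pareto-optimal dyads under $K$ criteria of bounded doubling dimension, up to a constant factor in the remainder term. The shallow fronts used by PDA are nearly linear in size for every training set when $K\le3$, and they can contain most dyads when $K\ge4$. Our proof uses Ramsey-type arguments, so the constant $C$ is large. Its true dependence on $k$ and $\Lambda$ is left open.

\appendix

\section{Proof of Theorem \ref{upper}}
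\label{proof1}

Throughout, $r=r_K$, and all constants depend only on $K$, $k$ and $\Lambda$. Let $G$ be the graph on $\X$ with edge set $\F_1\cup\dots\cup\F_k$. Let $e(U)$ be the number of its edges inside a set $U$. We write $H(s,t)$ for the complete $s$-partite graph with parts of size $t$.

Inequalities between vectors, and the maximum $\vee$, are taken coordinatewise. For $Q\subset\X$ let $\diam Q=(\diam_1Q,\dots,\diam_KQ)$ be the vector of its diameters.

\subsection{Preliminary results}

A set $A$ of samples, with a map $\rho:A\to[0,\infty)^K$, is \emph{lacunary} if for all distinct $a,a'\in A$ and all $l$,
\[\tfrac14\big(\rho(a)\vee\rho(a')\big)\le D(a,a')\le\rho(a)\vee\rho(a'),\qquad
\min(\rho_l(a),\rho_l(a'))\le\tfrac12\max(\rho_l(a),\rho_l(a')).\]

\begin{lemma}\label{lac}
For every $m$, each sufficiently large set of samples has a lacunary subset of size $m$.
\end{lemma}
\begin{proof}
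The conditions pass to subsets, so we may treat the criteria one after another. Fix $l$ and let $Q_1$ be the given set. Suppose that $Q_i$ has been defined, and put $\Delta_i=\diam_lQ_i$.

If $\Delta_i>0$, choose $Q_{i+1}\subset Q_i$ with at least $|Q_i|/\Lambda$ points and diameter at most $\Delta_i/2$. Of two points of $Q_i$ at distance $\Delta_i$, one is at distance at least $\Delta_i/4$ from $Q_{i+1}$. Call it $a_i$. If $\Delta_i=0$, choose any $a_i\in Q_i$ and put $Q_{i+1}=Q_i\setminus\{a_i\}$.

For $i<j$ we have $\Delta_i/4\le d_l(a_i,a_j)\le\Delta_i$ and $\Delta_j\le\Delta_i/2$. So we can take $\rho_l(a_i)=\Delta_i$. The number of steps tends to infinity with $|Q_1|$.
\end{proof}

\begin{lemma}\label{pack}
There is a constant $B_0$ such that, for every edge $pq$ of $G$ and every integer $j\ge0$, any set $Q\subset\X$ with $\diam Q\le2^jD(p,q)$ has at most $\Lambda^{jK}B_0$ points.
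\end{lemma}
\begin{proof}
By the doubling property it suffices to treat $j=0$. Suppose that $Q$ is large. Lemma \ref{lac} and $K$ applications of the Erd\H{o}s--Szekeres theorem give a lacunary sequence $a_1,\dots,a_{6k+2}$ in $Q$ along which each $\rho_l$ is monotone. For $i+3<i'-3$,
\[D(a_{i+3},a_{i'-3})\le\rho(a_{i+3})\vee\rho(a_{i'-3})\le\tfrac18\big(\rho(a_i)\vee\rho(a_{i'})\big)\le\tfrac12D(a_i,a_{i'}).\]
Start from $D(a_1,a_{6k+2})\le D(p,q)$ and apply this $k$ times. Dyads are nonzero, so we obtain a strict chain of $k$ dyads that all strictly dominate $D(p,q)$. Then $pq$ is not in the first $k$ fronts.
\end{proof}

Put $B=\Lambda^{4K}B_0$. A \emph{configuration} is a collection of disjoint sets of samples, called parts, with the following property: if $p$ and $q$ lie in different parts, $Q$ is a subset of any one part, and $\diam Q\le D(p,q)$, then $|Q|\le B$. By Lemma \ref{pack}, the parts of a complete multipartite subgraph of $G$ form a configuration.

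\begin{lemma}\label{extract}
There is a constant $t_0$ with the following property. Let $W_1,\dots,W_s$, where $1\le s\le r+1$, be lacunary sets of size $t_0$ with union $W$.
\begin{enumerate}
\item[(a)] If $W_1,\dots,W_s$ form a configuration, there is an order system on $\{1,\dots,s\}$.
\item[(b)] Suppose that $\{w_0\},W_1,\dots,W_s$ form a configuration, and put $\rho_l(w_0)=\min_{w\in W}d_l(w_0,w)$. Then there are $K$ orders on $\{0,\dots,s\}$ in which $1,\dots,s$ are good, and there are points $w_j\in W_j$, such that
\begin{align}
\rho(w_i)&\le8D(w_i,w_j)&&\text{for distinct }i,j\in\{0,\dots,s\},\label{e1}\\
\rho_l(w_0)&\le\rho_l(w_j)&&\text{for }j\ge1\text{ and }l\notin S_{0j}.\label{e2}
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
We prove (b). For (a), omit $w_0$ throughout.

For each $l$, fix a linear order of $W\cup\{w_0\}$ in which $\rho_l$ is nondecreasing. By comparing medians, we can keep at least half of each of two parts so that one lies entirely below the other. Do this for every order and every two parts. Each $W_j$ retains at least $t_0/2^{Ks}$ points. The orders now induce orders on the indices, and \eqref{e2} holds for any choice of $w_j$ among the retained points.

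Independently for each $j\ge1$, choose a uniformly random ordered pair $(w_j,w_j')$ of distinct retained points of $W_j$. Count $w_0$ as chosen too. We claim that, with positive probability,
\begin{equation}\label{e3}
\rho(p)\le8D(p,q)\quad\text{and}\quad\rho(c)\not\le8D(p,q)
\end{equation}
for all chosen $p,q$ in different parts and all chosen $c\notin\{p,q,w_0\}$.

The first condition is automatic for $p=w_0$. Given $q$ and $l$, at most one $p\in W_j$ has $d_l(p,q)<\rho_l(p)/8$, because two such points would be too close for a lacunary set. So at most $K$ points of $W_j$ violate the first condition. Given $p$ and $q$, the points $c\in W_j$ with $\rho(c)\le8D(p,q)$ form a set of diameter at most $8D(p,q)$. By doubling and the definition of a configuration, there are at most $\Lambda^{3K}B$ of them. Each of boundedly many conditions thus fails with probability $O(1/t_0)$, which proves the claim for large $t_0$.

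Fix a choice satisfying \eqref{e3}. Then \eqref{e1} holds, and each $c$ in \eqref{e3} is above both $p$ and $q$ in some order. Let $i\ge1$. Taking $(c,p,q)=(w_i,w_j,w_m)$ shows that $S_{ij}$ meets $S_{im}$. Taking $(c,p,q)=(w_i,w_i',w_j)$ and $(w_i',w_i,w_j)$ shows that the set of orders in which $w_i$ is above $w_i'$ splits $S_{ij}$. Hence $i$ is good.
\end{proof}

Fix $t$ so that every set of $t$ samples has a lacunary subset of size $t_0$. Lemma \ref{extract}(a) and the definition of $r$ give
\begin{equation}\label{forbid}
\text{there is no configuration with $r+1$ parts of size $t$.}
\end{equation}
In particular, $G$ contains no copy of $H(r+1,t)$.

Call $U$ a \emph{link} if it is the set of common neighbors of all the vertices of some copy of $H(r-1,t)$ in $G$. When $r=1$ the copy is empty and $U=\X$. The main task is to bound $e(U)$ for a link $U$.

\subsection{One-sided edge sets}

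Let $E$ be a set of edges of a bipartite subgraph of $G$. Let $A$ and $A'$ be the sets of its endpoints on the two sides, and put $v(E)=|A|+|A'|$. We say that $A$ \emph{leads} in criterion $l$ if
\[\diam_l(A'\cup\{a\})\le16\,d_l(a,a')\qquad\text{for all }aa'\in E\text{ with }a\in A.\]
The definition for $A'$ is symmetric. If either side leads, $E$ is \emph{one-sided} in criterion $l$. This property passes to subsets of $E$.

We use the following form of the ultrametric cover theorem \cite[Theorem 2]{fl}. For a finite metric space with distance $d$, there are ultrametrics $u_1,\dots,u_\tau\ge d$, with $\tau$ bounded in terms of the doubling constant, such that every pair has $u_i(p,q)\le2d(p,q)$ for some $i$. The statement extends to pseudometrics by passing to the quotient.

The nested balls of an ultrametric can be refined to a rooted binary tree with leaf set $\X$. Call the set of leaves below a node a \emph{cluster}. For each criterion $l$ we thus have $O(1)$ trees, and each pair $pq$ is \emph{served} by one of them, meaning that the smallest cluster containing $p$ and $q$ has $d_l$-diameter at most $2d_l(p,q)$.

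The next lemma is a version of the semi-separated pair decomposition \cite{var,abfg}.

\begin{lemma}\label{sspd}
For each $l$, the set $E$ is a union of sets $E_i$ that are one-sided in criterion $l$ and satisfy $\sum_iv(E_i)=O(v(E)\ln N)$.
\end{lemma}
\begin{proof}
We may assume that one tree serves all of $E$. Let $Z$ be the set of endpoints. A minimal cluster $Y$ containing at least $|Z|/3$ points of $Z$ contains at most $2|Z|/3$ of them. If an edge has exactly one end in $Y$, the smallest cluster containing that edge contains $Y$. Such edges therefore form two one-sided sets, according to the side of the end in $Y$. Recurse on $Z\cap Y$ and $Z\setminus Y$. There are $O(\ln N)$ levels, each contributing at most $2v(E)$ to the sum.
\end{proof}

\begin{lemma}\label{linear}
Suppose that the endpoints of $E$ lie in a link, and that $E$ is one-sided in every criterion except possibly one. Then $|E|=O(v(E))$.
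\end{lemma}
\begin{proof}
Let $z$ be the exceptional criterion. Let $W_1,\dots,W_{r-1}$ be the parts defining the link, with union $W$. We may assume that one tree for $d_z$ serves all of $E$. Put $h=t(r^2t^2+1)^K$ and suppose that $|E|>(4h+t)v(E)$. After repeatedly deleting vertices of small degree, we may assume that $E$ is nonempty and all degrees are at least $4h+t$. We will contradict \eqref{forbid}.

Take a minimal cluster $Y$ containing at least $2h$ endpoints. It contains fewer than $4h$. By symmetry, assume that $|A\cap Y|\ge h$. Every $a\in A\cap Y$ has a set $N_a\subset A'\setminus Y$ of $t$ neighbors in $E$.

Let $J$ be the set of criteria $l\ne z$ in which $A$ leads. Define
\[\phi_l(a)=\diam_l(A'\cup\{a\})\quad(l\in J),\qquad
\psi_l(a')=\diam_l\big((A\cap Y)\cup\{a'\}\big)\quad(l\notin J).\]
For $a\in A\cap Y$ and $a'\in N_a$ we have
\begin{equation}\label{e4}
\phi_l(a)\le16\,d_l(a,a')\quad(l\in J),\qquad\psi_l(a')\le16\,d_l(a,a')\quad(l\notin J).
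\end{equation}
For $l\neq z$ this is one-sidedness. For $l=z$ it holds because the smallest cluster containing $a$ and $a'$ contains $Y$.

Classify the points $a\in A\cap Y$ by which of the inequalities $d_l(w,w')\le\phi_l(a)$ hold, for $l\in J$ and $w,w'\in W$. There are at most $(r^2t^2+1)^K$ classes, so some class contains a set $X$ of $t$ points. Fix $a_0\in X$ and put $X'=N_{a_0}$.

We claim that $X,X',W_1,\dots,W_{r-1}$ form a configuration. Pairs from different parts with an end in $W$ are edges of $G$, and Lemma \ref{pack} applies to them. So let $a\in X$ and $a'\in X'$, and let $Q$ be a subset of one part with $\diam Q\le D(a,a')$. Then
\[\diam_lQ\le\phi_l(a)\quad(l\in J),\qquad\diam_lQ\le\psi_l(a')\quad(l\notin J).\]
If $Q\subset X'$, we may replace $a$ by $a_0$ in the first inequality, since $Q\subset A'$. If $Q\subset W_j$, we may do the same, since $a$ and $a_0$ are in the same class. In both cases \eqref{e4} gives $\diam Q\le16D(a_0,a')$. If $Q\subset X$, we may replace $a'$ by any $a''\in N_a$ in the second inequality, since $Q\subset A\cap Y$. Then $\diam Q\le16D(a,a'')$.

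Both $a_0a'$ and $aa''$ are edges of $G$, so $|Q|\le B$ by Lemma \ref{pack}. This proves the claim and contradicts \eqref{forbid}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper} for $K\le3$]
Here $r=1$, so $\X$ is a link. Take a bipartite subgraph with at least half the edges of $G$. Apply Lemma \ref{sspd} successively in criteria $1,\dots,K-1$. The resulting sets are one-sided in all these criteria and satisfy $\sum_iv(E_i)=O(N\ln^{K-1}N)$. Now apply Lemma \ref{linear} to each.
\end{proof}

\subsection{Rigidity for four or more criteria}

From now on $K\ge4$, so $r\ge4$.

\begin{lemma}\label{rigid}
Let $i$ be an index of an order system with $r$ indices. There are disjoint nonempty sets $J_1,J_2\subset[K]$, which together omit at most one criterion, such that every bisector of $i$ contains $J_1$ or $J_2$.
\end{lemma}
\begin{proof}
All bisectors in this proof are bisectors of $i$. They are nonempty, and the complement of a bisector is a bisector. Call a bisector \emph{atomic} if no bisector splits it. Distinct atomic bisectors are disjoint.

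First we show that, for every bisector $I$, one of $I$ and $I^c$ is atomic. Suppose instead that a bisector $I'$ splits $I$ and a bisector $I''$ splits $I^c$. Replace $i$ by two indices $i',i''$ that are consecutive in every order, with $i'$ above $i''$ exactly in the orders of $I$. The family of $i'$ consists of the old sets $S_{ij}$ and the set $I$. Its members pairwise intersect, and $I'$ splits them all. Thus $i'$ is good, and similarly so is $i''$. The families of the other indices are unchanged. This is an order system with $r+1$ indices, which is impossible.

Next, two disjoint bisectors $I_1,I_2$ together omit at most one criterion. Suppose that they omit distinct criteria $x$ and $y$. The set $I=I_1\cup\{x\}$ is a bisector, since it contains $I_1$ and its complement contains $I_2$. But $I_1$ splits $I$ and $I_2$ splits $I^c$, contrary to the first step.

If there were three atomic bisectors, the second step applied to each two of them would force $K=3$. If there were just one, then by the first step it and its complement would be the only bisectors, and both would be atomic. So there are exactly two, $J_1$ and $J_2$. They omit at most one criterion, and every bisector is one of $J_1,J_2,J_1^c,J_2^c$.
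\end{proof}

Call a sequence $a_1,\dots,a_n$ of samples \emph{geometric} if, for every criterion $l$ with at most one exception, there is a sample $o_l$ such that either
\[d_l(a_{i+1},o_l)\ge4d_l(a_i,o_l)\ \text{ for all }i,\qquad\text{or}\qquad d_l(a_i,o_l)\ge4d_l(a_{i+1},o_l)\ \text{ for all }i.\]

\begin{lemma}\label{geom}
Every link is a union of $O(1)$ geometric sequences.
\end{lemma}
\begin{proof}
Shrink the parts defining the link to lacunary sets $W_1,\dots,W_{r-1}$ of size $t_0$, with union $W$. For each point $a$ of the link, apply Lemma \ref{extract}(b) with $w_0=a$. Record the resulting orders on $\{0,\dots,r-1\}$, the points $w_1,\dots,w_{r-1}$, and for each $l$ a point $o_l\in W$ nearest to $a$ in criterion $l$. There are $O(1)$ possible records, so it suffices to treat the set $U'$ of points with one given record.

On $U'$ we have $\rho_l(a)=d_l(a,o_l)$. Hence a subset of $U'$ on which $\rho\le y$ has diameter at most $2y$.

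Suppose that $S_{0i}\cap S_{0j}=\emptyset$ for some $i\neq j$. By \eqref{e1} and \eqref{e2}, every $a\in U'$ satisfies
\[\rho(a)\le\rho(w_i)\vee\rho(w_j)\le8D(w_i,w_j).\]
Then $|U'|\le B$ by Lemma \ref{pack}, and sequences of length one suffice. We may therefore assume that $S_{0i}$ meets $S_{0j}$ whenever $i\ne j$.

For distinct $a,a'\in U'$, draw an arc from $a$ to $a'$ if, for some $j$, we have $\rho_l(a')\le4\rho_l(a)$ for all $l\in S_{0j}$. In that case \eqref{e2} for $a'$ and \eqref{e1} for $a$ give
\[\rho(a')\le(4\rho(a))\vee\rho(w_j)\le32D(a,w_j).\]
Since $aw_j$ is an edge, Lemma \ref{pack} bounds every out-degree by $r\Lambda^{6K}B_0$. Every subgraph then has bounded average degree, so we can color $U'$ with $O(1)$ colors so that no arc lies within a color class.

Let $a\neq a'$ have the same color. The disjoint sets
\[I^+=\{l:\rho_l(a')>4\rho_l(a)\},\qquad I^-=\{l:\rho_l(a)>4\rho_l(a')\}\]
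both meet every $S_{0j}$, so both are bisectors of $0$. Thus $0$ is good, and the recorded orders form an order system with $r$ indices. Take $J_1,J_2$ from Lemma \ref{rigid} for the index $0$; they depend only on the record. One of $I^+,I^-$ contains $J_1$, and the other contains $J_2$.

Sort the color class by increasing $\rho_{l_0}$, for a fixed $l_0\in J_1$. Whenever $a$ precedes $a'$, we have $J_1\subset I^+$ and $J_2\subset I^-$. The sorted class is therefore geometric.
\end{proof}

\begin{lemma}\label{link}
Every link $U$ satisfies $e(U)=O(N\ln N)$.
\end{lemma}
\begin{proof}
Take a bipartite subgraph with at least half the edges inside $U$. By Lemma \ref{geom}, it suffices to count its edges between a geometric sequence $A$ on one side and the other side $A'$. Let $z$ be the exceptional criterion of $A$, chosen arbitrarily if there is none. For $l\ne z$ and any sample $p$, put $\sigma_l(p)=d_l(p,o_l)$.

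Given $p\in A'$ and $l\neq z$, at most one $a\in A$ has $\sigma_l(p)/2<\sigma_l(a)<2\sigma_l(p)$. Discard these at most $KN$ pairs. Each remaining pair $(a,p)$ satisfies, for some $J\subset[K]\setminus\{z\}$,
\begin{equation}\label{e5}
\sigma_l(a)\ge2\sigma_l(p)\quad(l\in J),\qquad\sigma_l(p)\ge2\sigma_l(a)\quad(l\notin J\cup\{z\}).
\end{equation}

Fix $J$. Each $\sigma_l$ is monotone along $A$, so for each $p$ the points $a$ satisfying \eqref{e5} form an interval of the sequence. Write this interval as a union of $O(\ln N)$ dyadic intervals of positions. For a dyadic interval $Y$, let $A'_Y$ be the set of points $p$ that use it. Then
\[\sum_Y(|Y|+|A'_Y|)=O(N\ln N).\]

All pairs in $Y\times A'_Y$ satisfy \eqref{e5}. For such a pair $(a,p)$ and $l\in J$, the triangle inequality gives
\[\diam_l(A'_Y\cup\{a\})\le2\sigma_l(a)\le4d_l(a,p).\]
The symmetric estimate holds for $l\notin J\cup\{z\}$. So the edges between $Y$ and $A'_Y$ are one-sided in every criterion except possibly $z$. Apply Lemma \ref{linear} and sum over $Y$ and $J$.
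\end{proof}

\subsection{From links to the whole graph}

The last step is a standard use of the Erd\H{o}s--Simonovits stability theorem \cite{sim}, in the following form. Given $r\ge2$, $t$ and $\eta>0$, let $n$ be sufficiently large. Then any graph with $n$ vertices, at least $(1-1/r)n^2/2$ edges and no $H(r+1,t)$ can be made $r$-partite by deleting at most $\eta n^2$ edges.

\begin{proof}[Proof of Theorem \ref{upper} for $K\ge4$]
Starting from $G$, repeatedly delete a vertex whose degree is less than $1-1/r$ times the current number of vertices. Let $G'$ be the remaining graph and $n$ its number of vertices. At most $(1-1/r)(N^2-n^2)/2+N$ edges were deleted. It suffices to show that $G'$ has at most $(1-1/r)n^2/2+O(N\ln N)$ edges, and we may assume that $n$ exceeds a large constant.

Put
\[\varepsilon=\frac1{32r^2t},\qquad T=\lceil2t\varepsilon^{-r}\rceil,\qquad\gamma=\frac{t}{T\binom Tt},\]
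and let $\eta$ be sufficiently small in terms of these. Partition $G'$ into $V_1,\dots,V_r$ with as few edges inside parts as possible. By stability there are at most $\eta n^2$ such edges. The number of pairs between parts is
\[\Big(1-\frac1r\Big)\frac{n^2}2-\frac12\sum_i\Big(|V_i|-\frac nr\Big)^2.\]
Since $G'$ has at least $(1-1/r)n^2/2$ edges, at most $\eta n^2$ of these pairs are non-edges, and $\big||V_i|-n/r\big|\le\sqrt{2\eta}\,n$. In particular, $|V_i|\ge n/(2r)$. It remains to count the edges inside parts.

Call a vertex \emph{heavy} if it has at least $\varepsilon n$ neighbors in its own part. By the choice of the partition, it then has at least $\varepsilon n$ neighbors in every part. Suppose that there are $T$ heavy vertices. Choose one random vertex from each part, and let $Z$ count those of the $T$ vertices that are adjacent to all of them. The mean of $Z$ is at least $T\varepsilon^r\ge2t$, so $P(Z\ge t)\ge t/T$. Hence some $t$ heavy vertices have at least $\gamma|V_i|$ common neighbors in every $V_i$.

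Choose $t$ of these common neighbors at random from each part. For small $\eta$ and large $n$, with positive probability the chosen vertices are distinct and span $H(r,t)$. Together with the $t$ heavy vertices they give $H(r+1,t)$, a contradiction. So there are fewer than $T$ heavy vertices, and they meet $O(N)$ edges.

Let $V_i'$ be the set of vertices of $V_i$ that are not heavy. By the minimum degree of $G'$, each is non-adjacent to at most $\varepsilon n+\sqrt{2\eta}\,n\le2\varepsilon n$ vertices of $G'$ outside $V_i$. Choose $t$ independent uniform vertices from each part other than $V_i$. With probability at least $3/4$ they are distinct and span $H(r-1,t)$. For a given edge inside $V_i'$, the probability that one of its ends is non-adjacent to a chosen vertex is at most $2\cdot rt\cdot4r\varepsilon=1/4$.

Thus some link contains at least half the edges inside $V_i'$. Lemma \ref{link} gives $e(V_i')=O(N\ln N)$, and summing over $i$ finishes the proof.
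\end{proof}

\section{Proof of Theorem \ref{lower}}
\label{proof2}

\begin{proof}[Proof for $K\le3$]
Let $\Gamma$ be the lattice of Section \ref{small}. Choose $R$ of order $N^{1/K}$ so that $[-2R,2R]^K$ contains at most $N$ lattice points. Take any $N$ lattice points that include these.

By Dirichlet's unit theorem, the vectors $(\ln|u_1|,\dots,\ln|u_K|)$, for units $u$, form a lattice of rank $K-1$. Taking squares of units, we find $\Omega(\ln^{K-1}N)$ units $u\in(0,R]^K$. For any such $u$ and any nonzero $\xi\in\Gamma$, the inequality of arithmetic and geometric means gives
\[\sum_l\frac{|\xi_l|}{u_l}\ge K\Big(\prod_l|\xi_l|\Big)^{1/K}\ge K,\]
with equality for $\xi=u$. Hence $\{p,p+u\}\in\L$ for each of the $\Omega(N)$ lattice points $p\in[-R,R]^K$. This gives $\Omega(N\ln^{K-1}N)$ different pairs.

To obtain distinct vectors when $K=2$ or $3$, assign distinct powers of two $\theta_p$ to the samples. Add $\delta\theta_p$ to the first coordinate of $p$ and subtract it from the second, where $\delta>0$ is small. Consider one of the pairs $\{p,p+u\}$. A pair that had a different dyad was strictly larger in some criterion, and it remains so. A pair that had the same dyad has the form $\{q,q+u\}$, because each embedding is injective. For $q\neq p$ we have $\theta_{q+u}-\theta_q\ne\theta_{p+u}-\theta_p$, so the two dyads become incomparable. All the counted pairs therefore stay in $\F_1$, and their dyads are distinct.
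\end{proof}

\begin{proof}[Proof for $K\ge4$]
Use the points of Section \ref{big}. No two of them agree in any coordinate. Call a pair \emph{selected} if its ends lie in different lists, or if it has the form $\{a_j,a_{j+2^s}\}$. The number of selected pairs is
\[\Big(1-\frac1r\Big)\frac{N^2}2-O(1)+\sum_{s\ge0}\max(n-2^s,0)=\Big(1-\frac1r\Big)\frac{N^2}2+\Omega(N\ln N).\]
We claim that for every selected pair $f$ and every pair $f'\neq f$, some criterion satisfies $d_l(f')>Kd_l(f)$. With the weights $\alpha_l=1/d_l(f)$, the pair $f$ then has value $K$ and is the unique minimizer. Both assertions of the theorem follow.

Suppose that some $c\in f'$ is above both ends of $f$ in order $l$, and that $x_l(c)$ was not redefined. The redefined coordinates lie in $[0,1)$ and belong to the lowest list in order $K$. So samples below $c$ have their $l$th coordinate in $[0,x_l(c)/M]$, and samples above $c$ have it at least $Mx_l(c)$. Therefore
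\[d_l(f')\ge(1-1/M)x_l(c)\ge(M-1)d_l(f),\]
as required. We now look for such $c$ and $l$.

Let $f$ join $A_i$ to $A_j$, where $i\neq j$, and take $c\in f'\setminus f$. If $c$ lies in a third list $A_m$, choose $l\in S_{mi}\cap S_{mj}$. If $c\in A_i$, choose $l\in S_{ij}\cap I_i$ when $c$ comes later in the list than the end of $f$, and $l\in S_{ij}\setminus I_i$ when it comes earlier. The case $c\in A_j$ is symmetric. In each case the list of $c$ is not lowest in order $l$, so $x_l(c)$ was not redefined.

Now let $f=\{a_j,a_{j+2^s}\}$. If $f'$ contains a sample outside $A_1$, choose $l=K$. If it contains $a_m$ with $m>j+2^s$ or $m<j$, choose $l$ in $S_{12}\cap I_1$ or $S_{12}\setminus I_1$, respectively. Here $l\neq K$ because $K\notin S_{12}$.

The only remaining case is $f'=\{a_m,a_{m'}\}$ with $0<|m-m'|<2^s$. If the lowest binary digit in which two indices differ is digit $b$, the corresponding samples have $d_K$-distance between $\frac12M^{-b-1}$ and $2M^{-b-1}$. For $f$ we have $b=s$, and for $f'$ we have $b<s$. Hence $d_K(f')\ge\frac M4d_K(f)>Kd_K(f)$.
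\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{pda} K.-J. Hsiao, K. S. Xu, J. Calder and A. O. Hero III. Multi-criteria anomaly detection using Pareto depth analysis. \emph{Advances in Neural Information Processing Systems} 25, 2012. arXiv:1110.3741.
\bibitem{bns} O. Barndorff-Nielsen and M. Sobel. On the distribution of the number of admissible points in a vector random sample. \emph{Theory Probab. Appl.} 11, 1966.
\bibitem{pdaj} K.-J. Hsiao, K. S. Xu, J. Calder and A. O. Hero III. Multi-criteria similarity-based anomaly detection using Pareto depth analysis. \emph{IEEE Trans. Neural Netw. Learn. Syst.} 27, 2016. arXiv:1508.04887.
\bibitem{ceh} J. Calder, S. Esedo\=glu and A. O. Hero III. A Hamilton--Jacobi equation for the continuum limit of nondominated sorting. \emph{SIAM J. Math. Anal.} 46, 2014.
\bibitem{cheema} M. A. Cheema, X. Lin, H. Wang, J. Wang and W. Zhang. A unified approach for computing top-$k$ pairs in multidimensional space. \emph{Proc. ICDE}, 2011.
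\bibitem{schnyder} W. Schnyder. Planar graphs and poset dimension. \emph{Order} 5, 1989.
\bibitem{aft} G. Agnarsson, S. Felsner and W. T. Trotter. The maximum number of edges in a graph of bounded dimension, with applications to ring theory. \emph{Discrete Math.} 201, 1999.
\bibitem{agn} G. Agnarsson. Extremal graphs of order dimension 4. \emph{Math. Scand.} 90, 2002.
\bibitem{bps} D. Bayer, I. Peeva and B. Sturmfels. Monomial resolutions. \emph{Math. Res. Lett.} 5, 1998.
\bibitem{afk} N. Alon, Z. F\"uredi and M. Katchalski. Separating pairs of points by standard boxes. \emph{European J. Combin.} 6, 1985.
\bibitem{fl} A. Filtser and H. Le. Locality-sensitive orderings and applications to reliable spanners. \emph{Proc. STOC}, 2022. arXiv:2101.07428.
\bibitem{var} K. R. Varadarajan. A divide-and-conquer algorithm for min-cost perfect matching in the plane. \emph{Proc. FOCS}, 1998.
\bibitem{abfg} M. A. Abam, M. de Berg, M. Farshi and J. Gudmundsson. Region-fault tolerant geometric spanners. \emph{Discrete Comput. Geom.} 41, 2009.
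\bibitem{sim} M. Simonovits. A method for solving extremal problems in graph theory, stability problems. In \emph{Theory of Graphs (Tihany, 1966)}, Academic Press, 1968.
\bibitem{basit} A. Basit, A. Chernikov, S. Starchenko, T. Tao and C.-M. Tran. Zarankiewicz's problem for semilinear hypergraphs. \emph{Forum Math. Sigma} 9, 2021.
\end{thebibliography}

\end{document}
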